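\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathscr A}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title[Representations of nondegenerate Lipschitzian systems]
{Representations of nondegenerate Lipschitzian systems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a locally Lipschitz map from an infinite dimensional Banach
space to $\R^m$ such that, in the sense of Clarke,
$$0\notin\partial(\lambda\cdot f)(\bar x)\quad\mbox{for every }\lambda\neq0.$$
We prove that a homeomorphic change of variables turns $f$ into a linear
projection near $\bar x$. Hence a set defined by finitely many
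nondegenerate Lipschitzian equalities and inequalities is a locally flat
topological submanifold, possibly with boundary. The space need not be
separable or smooth. We also give a global version, and a version in finite
dimension when the number of variables is large enough.
\end{abstract}
\maketitle

\section{Introduction and results}\label{s1}

A map is a topological submersion at a point if its components are part of
a system of continuous coordinates around that point.

\begin{definition}
Let $f$ be a map from an open subset of a Banach space $E$ to $\R^m$. It is
a topological submersion at $\bar x$ if there are an open neighborhood $U$
of $\bar x$, a Banach space $F$, and a homeomorphism $H$ from $U$ onto an
open subset of $F\times\R^m$, whose $\R^m$ component is $f$.
\end{definition}

All the sets defined by constraints on $f$ are then represented at once as
cylinders:
$$f^{-1}(D)\cap U=H^{-1}(F\times D)\qquad\mbox{for every }D\subset\R^m.$$

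For a locally Lipschitz real function $g$, we use the notation of
Clarke~\cite{cl}:
\begin{gather*}
g^0(x,e)=\limsup_{y\to x,\ t\downarrow0}\frac{g(y+te)-g(y)}t,\\
\partial g(x)=\{\xi\in E^*\mid \langle\xi,e\rangle\le g^0(x,e)
\mbox{ for all }e\in E\}.
\end{gather*}
A locally Lipschitz map $f$ with values in $\R^m$ is \emph{nondegenerate}
at $\bar x$ if
\begin{equation*}
0\notin\partial(\lambda\cdot f)(\bar x)\quad
\mbox{for every }\lambda\in\R^m\setminus\{0\}.\tag{nd}
\end{equation*}
In finite dimension, this says that every matrix in Clarke's generalized
Jacobian is onto. We call $f$ nondegenerate \emph{along a subspace} $V$ if,
for every $\lambda\neq0$, there is $e\in V$ with
$(\lambda\cdot f)^0(\bar x,e)<0$. Thus (nd) is nondegeneracy along $E$.

When $m=1$, Czarnecki and Gudovich~\cite{cg} prove in every Banach space
that (nd) makes $\{f\le0\}$ locally the epigraph of a Lipschitz function;
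see also~\cite{ct}. Their proof solves the equation $f=0$ along one fixed
direction. The same approach works for $m$ equations when $f$ is
nondegenerate along a subspace of dimension $m$, which is the setting of
Clarke's implicit function theorem~\cite{cl}. But for $m\ge2$ such a
subspace need not exist (Remark~\ref{r1}). Denkowski~\cite{de} discusses
this gap in connection with an implicit function theorem used by Yomdin.

The results known to us under (nd) alone concern the solvability of
$f(x)=b$, or approximations of $f$. They give openness and implicit
functions (Pourciau~\cite{po}; P\'ales~\cite{pa} in Banach spaces),
continuous right inverses (Arutyunov, Izmailov and Zhukovskiy~\cite{aiz}),
and, on compact manifolds, approximation by smooth fibrations
(Kondo~\cite{ko}). They do not tell whether the set of solutions is a
manifold. We show that, in infinite dimension, (nd) determines the local
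topological type of the whole map.

\begin{theorem}[local representation]\label{t1}
Let $E$ be an infinite dimensional Banach space. Let $f$, with values in
$\R^m$, be Lipschitz near $\bar x\in E$ and nondegenerate at $\bar x$. Then
$f$ is a topological submersion at $\bar x$. One can take for $F$ a closed
subspace of $E$ of codimension $m$.
\end{theorem}

If the nondegeneracy holds over the whole space in the following sense, the
representation is global and is stable under perturbation.

\begin{theorem}[global representation]\label{t2}
Let $E$ be an infinite dimensional Banach space and let $f:E\to\R^m$ be
Lipschitz. Assume that, for every $\lambda\ne0$, the weak$^*$ closed convex
hull of $\bigcup_{x\in E}\partial(\lambda\cdot f)(x)$ does not contain $0$.
Then:\\
(i) there is a homeomorphism $h$ of $E$ such that $f\circ h$ is a
continuous linear surjection;\\
(ii) there are $\rho,K>0$ with the following property. If $f'-f$ is
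$\rho$-Lipschitz and $\sup|f'-f|\le\varepsilon$, where
$0<\varepsilon\le1$, then $f'\circ h=f$ for a homeomorphism $h$ of $E$ with
$\sup_x\|h(x)-x\|\le K\varepsilon$.
\end{theorem}

Both theorems are proved in Section~\ref{s2}. Here is the consequence for
sets given by equalities and inequalities under the nonsmooth
Mangasarian--Fromovitz condition.

\begin{corollary}\label{c1}
Let $E$ be an infinite dimensional Banach space. Let $g:E\to\R^p$ and
$h_1,\dots,h_q:E\to\R$, $q\ge1$, be locally Lipschitz and vanish at
$\bar x$. Assume that
$$0\notin\partial(\lambda\cdot g)(\bar x)+\sum_j\mu_j\partial h_j(\bar x)
\quad\mbox{for all }(\lambda,\mu)\in(\R^p\times\R_+^q)\setminus\{0\}.$$
Let $M=\{x\mid g(x)=0,\ h_j(x)\le0\mbox{ for all }j\}$. Then there are a
Banach space $F$ and a homeomorphism $H$ from a neighborhood $U$ of
$\bar x$ onto an open subset of $F\times\R^p\times\R$ such that
$M\cap U=H^{-1}(F\times\{0\}\times\R_-)$.
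\end{corollary}

Indeed, let $h=\max_jh_j$. The sum and maximum rules of~\cite{cl} give
$0\notin\partial(\lambda\cdot g+\mu h)(\bar x)$ for $(\lambda,\mu)\neq0$
with $\mu\ge0$. Since $\partial(-u)=-\partial u$, the same holds for
$\mu<0$. So Theorem~\ref{t1} applies to $(g,h)$.

\begin{remark}\label{r1}
A compact convex set of surjective matrices may have no subspace on which
all of them are invertible. This was found by Izmailov~\cite{iz}. For a
short example, let $u_1,u_2,u_3$ be unit vectors of $\R^2$ with sum $0$,
and let $A_i=(I-u_iu_i^T\mid u_i)$, a $2\times3$ matrix. Suppose that
$\lambda\ne0$ annihilates a convex combination $\sum t_iA_i$. Then
$\lambda$ is parallel to each $u_i$ with $t_i>0$. So there is only one such
$i$, and the last column gives a contradiction. Hence all these
combinations are onto. On the other hand, for a linear form $\varphi$ on
$\R^3$, the three determinants
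$\det\binom{A_i}{\varphi}=-\varphi(u_i,0)$ have sum $0$. So some convex
combination is singular on $\ker\varphi$.
\end{remark}

\begin{remark}\label{r2}
In the proof, $f$ is regularized in finitely many directions. Each
regularization is a submersion, and a flow carries it to the next one. The
composed flows converge, but nothing forces their limit to be injective. We
obtain injectivity by modifying the flows with the help of the remaining
directions, on which $f$ may also depend. The limiting process follows
Bing's shrinking method (see~\cite{da}). The exchange of a thin set with
its complement in Lemma~\ref{l6} is adapted from Toru\'nczyk's
characterization of Hilbert space~\cite{to2}. Here it has to preserve every
level set exactly, and this rests on estimate \eqref{e3} below, which does
not depend on the scale of regularization.
\end{remark}

In finite dimension, two spare directions are enough, provided that the
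level sets have dimension at least five.

\begin{theorem}[finite dimension]\label{t3}
Let $\dim E=n<\infty$. Let $f$, with values in $\R^m$, be $k$-Lipschitz
near $\bar x$ and nondegenerate at $\bar x$. Set
$s=\min_{|\lambda|=1}d(0,\partial(\lambda\cdot f)(\bar x))$. Then $f$ is a
topological submersion at $\bar x$ in each of the following cases:\\
(i) $n\ge m+5$, and $f$ is nondegenerate along a subspace of codimension
$2$;\\
(ii) $n\ge(1+4k/s)^m+2$;\\
(iii) $E$ is Euclidean and $n>64\,(m+1)(k/s)^2\log(5k/s)$.
\end{theorem}

The proof, in Section~\ref{s3}, relies on theorems of Edwards and of
Chapman and Ferry. We do not settle whether (nd) alone suffices in every
finite dimension.

\section{Proof of Theorems~\ref{t1} and~\ref{t2}}\label{s2}

Let $V$ be a finite dimensional Euclidean space, $\A$ a compact convex set
of linear surjections $V\to\R^m$, and $Z$ a metric space. A continuous map
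$g:V\times Z\to\R^m$ is an \emph{$\A$-family} if each $g(\cdot,z)$ is
Lipschitz, with derivative in $\A$ almost everywhere. The family is
\emph{smooth} if $g$ is $C^\infty$ in $v$ and all its derivatives in $v$
are continuous on $V\times Z$. By convexity of $\A$, mollification in $v$
turns an $\A$-family into a smooth one. Passing to the limit in the mean
value formula, we get, for every $\A$-family,
\begin{equation}\label{e1}
g(v',z)-g(v,z)\in\{A(v'-v)\mid A\in\A\}.
\end{equation}
When $V\subset E$ has a closed complement $W$, we write $x=(v,w)$ and use
the equivalent norm $\|x\|=|v|+\|w\|$. Lemmas~\ref{l1}, \ref{l2}
and~\ref{l3} hold in any dimension.

\begin{lemma}\label{l1}
(a) Under the assumptions of Theorem~\ref{t2}, there are a decomposition
$E=V\oplus W$, a set $\A$ and $\rho>0$ such that $f'$ is an $\A$-family
whenever $f'-f$ is $\rho$-Lipschitz.\\
(b) Let $f$ be nondegenerate at $0$, with $f(0)=0$. Then $f$ is
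nondegenerate along a finite dimensional subspace $V$. For any such $V$ and
any closed complement $W$, there are a set $\A$, a map $L\in\A$, and a
Lipschitz $\A$-family on $E=V\times W$ which equals $f$ near $0$ and equals
$Lv$ outside a bounded set.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l1}.} Let $|\lambda|=1$. There are
$e\in E$ and $\alpha>0$ such that $(\lambda\cdot f)^0(y,e)\le-2\alpha$ for
all $y\in\Omega$. In case (a), $\Omega=E$, and this is the separation
theorem. In case (b), $\Omega$ is a small ball around $0$, and this is the
upper semicontinuity of the generalized derivative. As $f$ is Lipschitz on
$\Omega$, the inequality persists, with $-\alpha$, for nearby $\lambda$.

By compactness of the unit sphere of $\R^m$, finitely many vectors $e_i$,
one $\alpha$ and one $\Omega$ serve for all $\lambda$. Let $V$ be the span
of the $e_i$; if $V$ is prescribed, choose the $e_i$ in $V$. Let $\A_0$ be
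the closed convex hull of the partial derivatives $D_vf(y)$, at the points
$y\in\Omega$ where they exist. For each unit vector $\lambda$, some $i$
satisfies $\lambda\cdot Ae_i\le-\alpha$ for all $A\in\A_0$. So $\A_0$
consists of surjections, and so does its closed $\eta$-neighborhood $\A$
for small $\eta>0$. This proves (a).

For (b), let $f$ be $k$-Lipschitz on $B(0,r)\subset\Omega$, and take
$L\in\A_0$. Since $\int_0dt/t$ diverges, there is a $C^1$ function
$\chi:\R_+\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[r/2,\infty)$,
with $|\chi'(t)|\le\eta/(2kt)$. Consider the Lipschitz map
$$x\mapsto Lv+\chi(\|x\|)\,(f(x)-Lv).$$
We have $|f(x)-Lv|\le2k\|x\|$. So, for each $w$, its derivative in $v$ is
almost everywhere within $\eta$ of $\chi D_vf+(1-\chi)L\in\A_0$.\qed

\medskip
From now on, $f$ is a Lipschitz $\A$-family on $E=V\times W$. We fix
$k\ge1$ and $c>0$ such that $f$ is $k$-Lipschitz and
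$$c|y|\le|A^Ty|\le k|y|\qquad(A\in\A,\ y\in\R^m).$$
The letter $K$ denotes constants which depend only on $k$ and $c$. Its value
may change from line to line.

The next lemma is a parametric form of the selection theorem
of~\cite{aiz}.

\begin{lemma}\label{l2}
For every $\A$-family $g$ there is a continuous map
$\sigma_g:V\times Z\times\R^m\to V$ such that
$$g(\sigma_g(v,z,b),z)=b,\qquad|\sigma_g(v,z,b)-v|\le K|g(v,z)-b|.$$
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l2}.} Let $\xi(y)$ be the element of
least norm of $\{A^Ty\mid A\in\A\}$. This compact convex set depends
continuously on $y$, hence so does $\xi(y)$. Moreover,
$$c|y|\le|\xi(y)|\le k|y|,\qquad
y\cdot A\xi(y)\ge|\xi(y)|^2\quad(A\in\A).$$
Set $v_0=v$, $y_j=g(v_j,z)-b$ and $v_{j+1}=v_j-k^{-2}\xi(y_j)$. By
\eqref{e1}, $y_{j+1}=y_j-k^{-2}A\xi(y_j)$ for some $A\in\A$. Therefore
$$|y_{j+1}|^2\le|y_j|^2-k^{-2}|\xi(y_j)|^2\le(1-c^2/k^2)|y_j|^2.$$
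So $v_j$ converges geometrically, locally uniformly in $(v,z,b)$, and the
limit has the required properties.\qed

\begin{lemma}\label{l3}
Let $g_0,g_1$ be smooth $\A$-families, and let $a_0,a_1:Z\to V$ be
continuous. There is a homeomorphism $(v,z)\mapsto(T_zv,z)$ of $V\times Z$
such that $g_1(T_zv,z)=g_0(v,z)$ and, writing $a_i=a_i(z)$,
\begin{equation}\label{e2}
|T_zv-v|\le K\big(|g_1(v,z)-g_0(v,z)|+|a_1-a_0|\big).
\end{equation}
Moreover, for every $\mu\ge|g_1(a_1,z)-g_0(a_0,z)|$,
\begin{equation}\label{e3}
K^{-1}(|v-a_0|+\mu)\le|T_zv-a_1|+\mu\le K(|v-a_0|+\mu).
\end{equation}
In particular, $T_za_0=a_1$ if $g_0(a_0,z)=g_1(a_1,z)$.
\end{lemma}

We call $a_0,a_1$ the \emph{centers}. When they are not specified, both are
$0$.

\medskip
\noindent{\bf Proof of Lemma~\ref{l3}.} We use Moser's path method, and
omit $z$ from the notation. Let
$$\tilde g(u)=g_0(u-a_1+a_0),\qquad\Delta=g_1-\tilde g,\qquad
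G_t=\tilde g+t\Delta\quad(0\le t\le1).$$
By convexity, $A=DG_t(u)$ belongs to $\A$. Consider the equation
$$\dot u=-A^T(AA^T)^{-1}\Delta(u),\qquad u(0)=v+a_1-a_0.$$
Its right-hand side and the derivative of the latter in $u$ are continuous
in $(t,u,z)$. We have $|\dot u|\le|\Delta(u)|/c$, and $\Delta$ is
$2k$-Lipschitz. So solutions exist on $[0,1]$, forward and backward, and
depend continuously on the initial point and on $z$. Hence $T_zv=u(1)$
defines a homeomorphism. The value $G_t(u(t))$ is constant, which gives
$g_1(T_zv)=g_0(v)$. Finally,
\begin{align*}
|\Delta(u)|&\le|g_1(v)-g_0(v)|+k|a_1-a_0|+2k|u-u(0)|,\\
|\Delta(u)|&\le\mu+2k|u-a_1|.
\end{align*}
By Gronwall's lemma, the first inequality gives \eqref{e2}. The second one,
used in both directions of time, gives \eqref{e3}.\qed

\medskip
In the rest of this section, $W$ is infinite dimensional. A \emph{gauge} is
a $1$-Lipschitz function $\eta:W\to(0,1]$. For $x=(v,w)$ we write
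$\eta(x)=\eta(w)$. A function $r:W\to(0,1]$ which is locally bounded away
from $0$ has a gauge as a minorant, namely
$w\mapsto\inf_{w'}(r(w')+\|w-w'\|)$. This gives the following substitute
for uniform continuity.

\begin{itemize}
\item[(U)] Let $j:X\times W\to Y$ and $G:Y\to Y'$ be continuous maps of
metric spaces, with $X$ compact. Let $\gamma:W\to(0,\infty)$ be continuous.
There is a gauge $\eta$ such that $d(y,j(p,w))\le\eta(w)$ implies
$d(G(y),G(j(p,w)))\le\gamma(w)$.
\end{itemize}
Indeed, by compactness of $X$, a constant radius works for all $w$ near any
given point.

Fix a smooth probability density $\omega$ supported in the unit ball of
$V$. For a gauge $\varepsilon$, set
$$f_\varepsilon(v,w)=\int f(v-\varepsilon(w)u,w)\,\omega(u)\,du.$$
This is a smooth $\A$-family, and
\begin{equation}\label{e4}
|f_\varepsilon-f|\le k\varepsilon,\qquad
|f_\varepsilon(v,w)-f_\varepsilon(v,w')|\le2k\|w-w'\|.
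\end{equation}

We need one known result from infinite dimensional topology.

\begin{theorem}[Ferry, Toru\'nczyk]\label{t4}
Let $C,C'$ be nonempty closed convex subsets of Euclidean spaces. Let
$\varphi:C\to C'$ be a continuous surjection such that the preimage of each
open ball of $C'$ is contractible. For every gauge $\eta$ there is a
homeomorphism $W\times C\to W\times C'$, $(w,z)\mapsto(w',z')$, such that
$$\|w'-w\|+|z'-\varphi(z)|\le\eta(w).$$
\end{theorem}

This is a special case of the approximation theorem for fine homotopy
equivalences. The spaces $W$, $W\times C$ and $W\times C'$ are homeomorphic
to one Hilbert space~\cite{to1,to2}. The map $\id\times\varphi$ is a
surjection between absolute retracts, and the members of a base of open
sets have contractible preimages. So it is a fine homotopy
equivalence~\cite[Chapter 7]{sa1}. A fine homotopy equivalence between
manifolds modeled on one infinite dimensional Hilbert space, of any weight,
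can be approximated by homeomorphisms within any open cover of the target;
see~\cite{fe,to2} and~\cite[Chapter 2]{sa2}.

Let $I=[0,1]$ and $\HH=V\times[0,\infty)$. We use Theorem~\ref{t4} when
$C'$ is a point, and for the two maps
\begin{align*}
\varphi_1&:V\times I\to V,&\varphi_1(u,t)&=tu,\\
\varphi_2&:\HH\to I,&\varphi_2(z)&=\min\{1,\log_+(1/|z|)\},\quad
\varphi_2(0)=1.
\end{align*}
Let $O$ be an open ball of $V$. If $0\notin O$, then $\varphi_1^{-1}(O)$ is
homeomorphic to $O\times(0,1]$. If $0\in O$, it deforms onto $V\times\{0\}$
by decreasing $t$. The preimage of an interval under $\varphi_2$ is convex,
or is the product of a closed hemisphere and an interval. So the assumption
holds in all three cases.

\begin{lemma}\label{l4}
Let $\varphi$ be as in Theorem~\ref{t4}, and let $\delta,\eta$ be gauges.
There is a homeomorphism $E\times C\to E\times C'$, $(x,z)\mapsto(x',z')$,
such that
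$$f_\delta(x')=f_\delta(x),\qquad
\|x'-x\|+|z'-\varphi(z)|\le\min\{\eta(x),\eta(x')\}.$$
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l4}.} Take $(w,z)\mapsto(w',z')$ from
Theorem~\ref{t4}, with a small constant multiple of $\eta$ as gauge. Apply
Lemma~\ref{l3} over $Z=W\times C$ to $g_0=f_\delta(v,w)$ and
$g_1=f_\delta(v,w')$, and set $x'=(T_{w,z}v,w')$. By \eqref{e2} and
\eqref{e4}, $\|x'-x\|\le K\|w'-w\|$. So the total error is at most
$\eta(x)/2$ if the multiple is small enough, and then
$\eta(x)/2\le\eta(x')$.\qed

\medskip
For a gauge $\varepsilon$, write
$S_\varepsilon(x,b)=(\sigma_{f_\varepsilon}(v,w,b),w)$. The map
$x\mapsto S_\varepsilon(x,f_\delta(x))$ carries $f_\delta$ to
$f_\varepsilon$, and its continuity does not deteriorate as $\delta\to0$.
It need not be injective. The next lemma approximates it by the restriction
of a homeomorphism to one face of a cylinder.

\begin{lemma}\label{l5}
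Let $\delta\le\varepsilon$ be gauges and let $R>0$. There is a
homeomorphism $P:E\times I\to E$ such that, for all $x=(v,w)$ and
$t\in I$:\\
(a) $f_\varepsilon(P(x,t))=f_\delta(x)$;\\
(b) $\|P(x,t)-x\|\le K\varepsilon(x)$, and the $W$ component of $P(x,t)$ is
within $\delta(x)$ of $w$;\\
(c) $\|P(x,0)-S_\varepsilon(x,f_\delta(x))\|\le\delta(x)$ if $|v|\le R$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l5}.} Apply Lemma~\ref{l3} with parameter
$(w,a)\in W\times V$ to $g_0=f_\delta(v,w)$ and $g_1=f_\varepsilon(v,w)$,
with centers
$$a_0=a,\qquad a_1=\sigma_{f_\varepsilon}(a,w,f_\delta(a,w)).$$
Then $|a_1-a_0|\le K\varepsilon(w)$ and $T_{w,a}\,a=a_1$. The formula
$$H(v,w,z)=(T_{w,v+z}\,v,\ w,\ v+z)$$
defines a homeomorphism of $E\times V$: it is the shear $z\mapsto v+z$
followed by the homeomorphism of Lemma~\ref{l3}. Its $E$ component $H_E$
preserves $w$ and satisfies
\begin{gather*}
f_\varepsilon(H_E(x,z))=f_\delta(x),\qquad
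\|H_E(x,z)-x\|\le K\varepsilon(x),\\
H_E(x,0)=S_\varepsilon(x,f_\delta(x)).
\end{gather*}
By (U), there is a gauge $\eta\le\delta/8$ such that
\begin{equation}\label{e5}
\|H_E(x',z)-H_E(x,0)\|\le\delta(x)/2\quad\mbox{if }|v|\le R,\quad
\|x'-x\|+|z|\le3\eta(x).
\end{equation}
Lemma~\ref{l4}, with this $\eta$, provides homeomorphisms
$$\Phi_1:E\times V\to E,\qquad\Phi_2:E\times V\times I\to E\times V,\qquad
\Phi_3:E\times V\to E.$$
Here $\Phi_1$ and $\Phi_3$ correspond to the constant map on $V$, and
$\Phi_2$ to $\varphi_1$. We take $\Phi_1$ and $\Phi_2$ preserving
$f_\delta$, and $\Phi_3$ preserving $f_\varepsilon$. Set
$$P=\Phi_3\circ H\circ\Phi_2\circ(\Phi_1^{-1}\times\id_I).$$
Assertion (a) is clear. Starting from $(x,t)$, the errors due to
$\Phi_1^{-1}$, $\Phi_2$ and $\Phi_3$ are at most $\eta(x)$, $2\eta(x)$ and
$4\eta(x)$, because $\eta$ is $1$-Lipschitz and $H$ preserves $w$. This
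gives (b). If $t=0$, the point to which $H$ is applied is within $3\eta(x)$
of $(x,0)$, since $\varphi_1(u,0)=0$ for every $u$. Then \eqref{e5} and
$4\eta\le\delta/2$ give (c).\qed

\medskip
We come to the main step. It gives a homeomorphism carrying $f_\tau$ to
$f_\varepsilon$ whose oscillation is small at the scale $\tau$. This is the
scale of all later corrections.

\begin{lemma}\label{l6}
There is a constant $K_0\ge1$, depending only on $k$ and $c$, with the
following property. Let $\varepsilon$ be a gauge, let $G:E\to E$ be
continuous, and let $R,\gamma>0$ and $D\ge1$. Then there are a gauge
$\tau\le\varepsilon/4$ and a homeomorphism $\theta$ of $E$ such that, for
all $x=(v,w)$:\\
(a) $f_\varepsilon(\theta(x))=f_\tau(x)$;\\
(b) $\|\theta(x)-x\|\le K_0\varepsilon(x)$, and the $W$ component of
$\theta(x)$ is within $\varepsilon(x)/10$ of $w$;\\
(c) $\|G\theta(x')-G\theta(x)\|\le4\gamma$ if $|v|\le R$ and
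$\|x'-x\|\le D\tau(x)$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l6}.} Let $N\ge70$ be a constant larger
than all the constants $K$ in this proof; none of them depends on $N$. We
construct $\theta$ as a composition
$$E\xrightarrow{\ J\ }E\times\HH\xrightarrow{\ Q\ }E\times I
\xrightarrow{\ P\ }E.$$

\emph{The map $P$.} By (U), there is a gauge $\beta\le\varepsilon$ such
that, for $|v|\le R$,
\begin{equation}\label{e6}
\|G(y)-G(S_\varepsilon(x,f(x)))\|\le\gamma
\end{equation}
whenever, for some $x''$ and $b$, the three numbers $\|x''-x\|$, $|b-f(x)|$
and $\|y-S_\varepsilon(x'',b)\|$ are at most $\beta(x)$. Set
$\delta=\beta/N$, and take $P$ from Lemma~\ref{l5}, with $R+1$ in place of
$R$. By (U) again, there is a gauge $\alpha\le\delta$ such that
\begin{equation}\label{e7}
\|GP(x',t')-GP(x,t)\|\le\gamma\quad\mbox{if }|v|\le R+1,\quad
\|x'-x\|+|t'-t|\le\alpha(x).
\end{equation}

\emph{The map $Q$.} Set $\kappa=\alpha/N$ and
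$$\psi_w(r)=\min\{1,\ \kappa(w)\log_+(\kappa(w)/r)\},\qquad\psi_w(0)=1.$$
The map $z\mapsto\psi_w(|z|)$ is $\varphi_2$ composed with the radial
homeomorphism of $\HH$ which replaces $|z|$ by
$(|z|/\kappa(w))^{\kappa(w)}$. These radial maps form a homeomorphism of
$E\times\HH$. Composing it with that of Lemma~\ref{l4}, we get a
homeomorphism $Q:E\times\HH\to E\times I$ which preserves $f_\delta$, and
such that
\begin{equation}\label{e8}
Q(x,z)\mbox{ is within }\kappa(x)\mbox{ of }(x,\psi_w(|z|)).
\end{equation}

\emph{The gauge $\tau$.} Apply Theorem~\ref{t4} with $C=\HH$, $C'$ a point
and the gauge $\delta/2$, and take the inverse. We get a homeomorphism
$$W\to W\times V\times[0,\infty),\qquad w\mapsto(\hat w,a,t),$$
with $\|\hat w-w\|\le\delta(\hat w)/2$. Hence
$\delta(\hat w)\le2\delta(w)$ and $\|\hat w-w\|\le\delta(w)$. Define two
more continuous functions of $w$:
$$a_0=\sigma_f(a,w,f_\delta(a,\hat w)),\qquad
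\mu=\kappa(\hat w)\exp(-1/\kappa(\hat w)).$$
By Lemma~\ref{l2} and \eqref{e4}, $|a_0-a|\le K\delta(w)$. The map
$w\mapsto\psi_{\hat w}$ is continuous for the supremum norm. So by (U) we
can choose a gauge
$$\tau\le\min\{\delta,\ \mu/(k(D+1))\}$$
such that $\|w'-w\|\le D\tau(w)$ implies
\begin{equation}\label{e9}
\|\hat w'-\hat w\|+|a'-a|+|t'-t|+|a_0'-a_0|
+\sup|\psi_{\hat w'}-\psi_{\hat w}|\le\mu(w).
\end{equation}
Here primes indicate values at $w'$. Note that nothing in \eqref{e9}
depends on $\tau$.

\emph{The map $J$.} Apply Lemma~\ref{l3} over $Z=W$ to $g_0=f_\tau(v,w)$
and $g_1=f_\delta(v,\hat w)$, with centers $a_0$ and $a$. Write
$\hat v=T_wv$ and $\hat x=(\hat v,\hat w)$. Then
\begin{equation}\label{e10}
f_\delta(\hat x)=f_\tau(x),\qquad\|\hat x-x\|\le K\delta(x).
\end{equation}
By the definition of $a_0$,
\begin{equation}\label{e11}
|g_1(a,w)-g_0(a_0,w)|=|f(a_0,w)-f_\tau(a_0,w)|\le k\tau(w).
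\end{equation}
Set
$$J(x)=\big(\hat x,\ (a-\hat v,\,t)\big)\in E\times\HH.$$
This is a homeomorphism: it is the composition of
$(v,w)\mapsto(\hat v,w)$, of $w\mapsto(\hat w,a,t)$, and of a shear.

Let $\theta=P\circ Q\circ J$. Assertion (a) holds by construction. The maps
$J$, $Q$ and $P$ move the $W$ component by at most $\delta(x)$,
$2\delta(x)$ and $4\delta(x)$, and $7\delta\le\varepsilon/10$. Together
with \eqref{e8}, \eqref{e10} and Lemma~\ref{l5}(b), this gives (b).

\emph{Proof of (c).} Let $|v|\le R$ and $\|x'-x\|\le D\tau(x)$. From here
on, $\mu$ stands for $\mu(w)$ and $\kappa$ for $\kappa(\hat w)$. We have
$$\|x'-x\|\le\mu\le\kappa\le2\delta(x),\qquad
k\tau(w)\le\mu,\qquad k\tau(w')\le\mu.$$
By \eqref{e10}, both $\hat x$ and $\hat x'$ are within $K\delta(x)$ of $x$.
In particular $|\hat v|,|\hat v'|\le R+1$. Set
$$r=|(a-\hat v,t)|,\qquad r_0=|v-a_0|+t,\qquad s=\psi_{\hat w}(r),$$
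and define $r',r_0',s'$ in the same way from $x'$. By \eqref{e11},
estimate \eqref{e3} applies at $w$ and at $w'$ with the same number $\mu$.
Thus $r+\mu$ and $r_0+\mu$ are comparable up to a factor $K$, and so are
$r'+\mu$ and $r_0'+\mu$. Since $|r_0'-r_0|\le2\mu$ by \eqref{e9}, we obtain
\begin{equation}\label{e12}
K^{-1}\le\frac{\max\{r',\mu\}}{\max\{r,\mu\}}\le K.
\end{equation}
Now $\psi_{\hat w}(r)=\kappa\log_+(\kappa/\max\{r,\mu\})$. So \eqref{e9}
and \eqref{e12} give $|s'-s|\le K\kappa$.

Suppose first that $s>0$ or $s'>0$. Then $r<\kappa$ or
$r'<\kappa(\hat w')\le2\kappa$, and \eqref{e12} gives $r,r'\le K\kappa$.
Consequently,
$$\|\hat x'-\hat x\|\le r'+|a'-a|+r+\|\hat w'-\hat w\|\le K\kappa.$$
By \eqref{e8}, both $QJ(x)$ and $QJ(x')$ are within
$K\kappa\le\alpha(\hat x)$ of $(\hat x,s)$. Then \eqref{e7} gives
$\|G\theta(x')-G\theta(x)\|\le2\gamma$.

Suppose now that $s=s'=0$. By \eqref{e8} and \eqref{e7}, $G\theta(x')$ is
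within $\gamma$ of $GP(\hat x',0)$. By \eqref{e4}, \eqref{e10} and
Lemma~\ref{l5}(c), the three numbers
$$\|\hat x'-x\|,\qquad|f_\delta(\hat x')-f(x)|,\qquad
\|P(\hat x',0)-S_\varepsilon(\hat x',f_\delta(\hat x'))\|$$
are at most $K\delta(x)\le\beta(x)$. So \eqref{e6} shows that
$G\theta(x')$ is within $2\gamma$ of $G(S_\varepsilon(x,f(x)))$. The same
argument applies to $G\theta(x)$, and (c) follows.\qed

\begin{lemma}\label{l7}
For every constant $\varepsilon\in(0,1]$, there is a homeomorphism $h$ of
$E$ such that $f\circ h=f_\varepsilon$ and
$\sup_x\|h(x)-x\|\le K\varepsilon$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l7}.} Start with
$\varepsilon_0=\varepsilon$ and $h_0=\id$. Given $\varepsilon_n$ and a
homeomorphism $h_n$, apply Lemma~\ref{l6} to $\varepsilon_n$, with
$$G=h_n^{-1},\qquad R=n+1,\qquad4\gamma=2^{-n-1},\qquad D=9K_0.$$
Set $\varepsilon_{n+1}=\tau$ and $h_{n+1}=\theta^{-1}\circ h_n$. Then
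$\varepsilon_n\le4^{-n}$ and $f_{\varepsilon_n}\circ h_n=f_\varepsilon$.
For $n\ge1$,
\begin{equation}\label{e13}
\|h_n^{-1}(x')-h_n^{-1}(x)\|\le2^{-n}\quad\mbox{if }|v|\le n,\quad
\|x'-x\|\le9K_0\varepsilon_n(x).
\end{equation}

Fix $y\in E$, and write $x_n=(v_n,w_n)=h_n(y)$ and
$d_n=\varepsilon_n(x_n)$. Lemma~\ref{l6}(b), at the point $x_{n+1}$, gives
$\varepsilon_n(x_{n+1})\le\frac{10}9d_n$. Hence
$$\|x_{n+1}-x_n\|\le2K_0d_n,\qquad\|w_{n+1}-w_n\|\le d_n/9,\qquad
d_{n+1}\le d_n/2.$$
So $h_n$ converges uniformly to a continuous map $h$, and
$f\circ h=f_\varepsilon$ by \eqref{e4}. The $W$ component of $h(y)$ is
within $2d_n/9$ of $w_n$, so that $d_n\le2\varepsilon_n(h(y))$. Therefore
\begin{equation}\label{e14}
\|h(y)-h_n(y)\|\le4K_0d_n\le8K_0\varepsilon_n(h(y)).
\end{equation}
For $n=0$, this is the required bound on $h-\id$.

Let $(y_i)$ be a sequence such that $h(y_i)$ converges to a point
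$x=(v,w)$. Fix $n\ge\max\{1,|v|\}$. For large $i$, \eqref{e14} gives
$\|h_n(y_i)-x\|\le9K_0\varepsilon_n(x)$, and then \eqref{e13} gives
$\|y_i-h_n^{-1}(x)\|\le2^{-n}$. Thus $(y_i)$ is a Cauchy sequence, and it
converges. It follows that $h$ is injective and closed. As a uniform limit
of surjections, it has dense range. So $h$ is a homeomorphism of $E$.\qed

\medskip
We can now conclude. Let $L\in\A$. Lemma~\ref{l3} gives a homeomorphism $T$
of $E$ with $f_\varepsilon(T(v,w))=Lv$. With $h$ from Lemma~\ref{l7}, we
get $f(hT(v,w))=Lv$. In view of Lemma~\ref{l1}, this proves
Theorem~\ref{t2}(i) and, after translations, Theorem~\ref{t1} with
$F=\ker L\times W$.

For Theorem~\ref{t2}(ii), Lemma~\ref{l1}(a) shows that $f$ and $f'$ are
$\A$-families, with constants $k$ and $c$ independent of $f'$.
Lemmas~\ref{l7} and~\ref{l3} give homeomorphisms $h$, $h'$ and $T$, each
within $K\varepsilon$ of the identity, such that
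$$f\circ h=f_\varepsilon,\qquad f'\circ h'=f'_\varepsilon,\qquad
f'_\varepsilon\circ T=f_\varepsilon.$$
Then $f'\circ(h'Th^{-1})=f$.\qed

\section{Proof of Theorem~\ref{t3}}\label{s3}

We first reduce (ii) and (iii) to (i). Since $s\le k$, each of them implies
$n\ge m+5$. The unit sphere of $\R^m$ has an $s/(2k)$-net
$\lambda_1,\dots,\lambda_p$ with $p\le(1+4k/s)^m$. By separation, there are
unit vectors $e_i$ with $(\lambda_i\cdot f)^0(\bar x,e_i)\le-s$. So every
unit vector $\lambda$ satisfies $(\lambda\cdot f)^0(\bar x,e_i)\le-s/2$ for
some $i$. In case (ii), the $e_i$ lie in a subspace of codimension $2$.

In case (iii), take a uniformly random orthonormal pair $u_1,u_2$. The
standard bound for spherical caps gives
$\mathrm{Prob}(|e_i\cdot u_j|>t)\le2\exp(-nt^2/2)$. For
$t=s/(4\sqrt2\,k)$, the sum of these $2p$ probabilities is less than $1$.
So for some pair, each $e_i$ is within $s/(4k)$ of $V=\{u_1,u_2\}^\perp$.
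Then $f$ is nondegenerate along $V$.

For (i), we use two known theorems. A map between compact metric spaces is
\emph{cell-like} if the preimage of each point is nonempty and has the
shape of a point. A metric space has the \emph{disjoint discs property} if
any two continuous maps of a closed $2$-disc into it can be uniformly
approximated by maps with disjoint images.

\begin{itemize}
\item[(E)] (Edwards~\cite{ed}; see~\cite{da}.) Let $\pi:X\to M$ be a
cell-like map from a closed manifold of dimension at least $5$ onto a
finite dimensional absolute neighborhood retract with the disjoint discs
property. Then $M$ is homeomorphic to $X$.
\item[(CF)] (Chapman and Ferry~\cite{cf}.) A Hurewicz fibration from a
compact metric space onto a manifold, whose fibers are closed manifolds of
one dimension at least $5$, is a locally trivial bundle.
\end{itemize}

Assume (i), with $\bar x=0$ and $f(0)=0$. By Lemma~\ref{l1}(b), we may
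suppose that $f$ is a Lipschitz $\A$-family on $V\times W$, with
$\dim W=2$, and that $f(v,w)-Lv$ has compact support. We use $k$, $c$ and
$K$ as in Section~\ref{s2}, and $f_\tau$ for constant $\tau>0$. Note that
$\dim\ker L=n-m-2\ge3$.

Take bases of $\ker L$, of a complement of $\ker L$ in $V$, and of $W$. Let
$\Lambda$ be the lattice generated by large multiples of these vectors, so
that the translates of the support of $f-Lv$ are disjoint. Replace $f-Lv$
by the sum of its translates under $\Lambda$. Then $f$ is unchanged near
$0$ and is still an $\A$-family. It induces a map of tori
$$\bar f:E/\Lambda\to\R^m/L(\Lambda\cap V).$$
The construction of Lemma~\ref{l2} commutes with the translations of
$\Lambda$, and so does that of Lemma~\ref{l3} between two maps $f_\tau$.

Given $x=(v,w)$ and a path $b(t)$ starting at $f(x)$, the path
$(\sigma_f(v,w,b(t)),w)$ is a lift starting at $x$, and it depends
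continuously on the data. This lifting descends to the tori. So $\bar f$ is
a Hurewicz fibration.

Fix $b\in\R^m$, and let $M$ be the fiber of $\bar f$ over the class of $b$.
It is locally homeomorphic to $f^{-1}(b)$, which is a retract of $E$ by
Lemma~\ref{l2}. So $M$ is a finite dimensional absolute neighborhood
retract.

\begin{lemma}\label{l8}
There is a cell-like map from a closed manifold of dimension $n-m$ onto
$M$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l8}.} Lemma~\ref{l3} carries $Lv$ to
$f_1$, and it carries $f_{2^{-j}}$ to $f_{2^{-j-1}}$ with displacement at
most $K2^{-j}$. These homeomorphisms descend to $E/\Lambda$. Their
successive compositions $h_j$ converge uniformly to a surjection $\pi$ of
$E/\Lambda$, and $\bar f\circ\pi$ is the map induced by $L$. Hence
$X=\pi^{-1}(M)$ is a torus of dimension $n-m$.

Let $U$ be a neighborhood of a set $\pi^{-1}(x)$. For a small closed ball
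$B$ around $x$ and for large $j$, the cell $h_j^{-1}(B)$ lies in $U$ and
contains $\pi^{-1}(x)$ in its interior. So $\pi^{-1}(x)$ is a decreasing
intersection of cells, and has the shape of a point. Thus $\pi:X\to M$ is
cell-like.\qed

\begin{lemma}\label{l9}
The space $M$ has the disjoint discs property.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l9}.} Call a \emph{sheet} the graph of a
continuous map $a:W\to V$ with $f(a(w),w)=b$ for all $w$. A \emph{disc}
will mean a continuous map of the closed $2$-disc.

First, every disc in $f^{-1}(b)$ can be approximated by one contained in
finitely many sheets. Since $\dim W=2$, we can approximate its $W$
component by a piecewise linear map which is injective on each triangle of
a triangulation. We then return to $f^{-1}(b)$ with $\sigma_f$. The image
of each triangle is now the graph of a continuous map over a compact subset
of $W$. Extending this map to $W$ and applying $\sigma_f$, we get a sheet
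which contains that graph.

Second, every disc in $f^{-1}(b)$ can be approximated by one which misses a
given sheet, the graph of $a$. Consider the smooth $\A$-families
$$g_\tau(v,w)=f_\tau(v,w)-f_\tau(a(w),w)+b.$$
They equal $b$ on the sheet, and $|g_\tau-f|\le2k\tau$. By Lemma~\ref{l2},
we can move the disc into $g_\tau^{-1}(b)$ by at most $K\tau$. By
Lemma~\ref{l3}, with centers $a(w)$ and $0$, there is a homeomorphism of
$g_\tau^{-1}(b)$ onto $\ker L\times W$ which sends the sheet to
$\{0\}\times W$. As $\dim\ker L\ge3$, an arbitrarily small perturbation
within $g_\tau^{-1}(b)$ moves the disc off the sheet. Then $|v-a(w)|\ge d$
on the disc, for some $d>0$.

For $\tau'<\tau$, apply Lemma~\ref{l3} to $g_\tau$ and $g_{\tau'}$, with
both centers equal to $a(w)$. This moves the disc into
$g_{\tau'}^{-1}(b)$ by at most $K\tau$. By \eqref{e3}, we still have
$|v-a(w)|\ge d/K$, whatever $\tau'$ is. Finally, $\sigma_f$ brings the disc
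back to $f^{-1}(b)$ and moves it by at most $K\tau'$. For small $\tau'$, it
still misses the sheet.

Now take two discs in $M$ and lift them to $f^{-1}(b)$. Move the second one
into finitely many sheets. Only finitely many of its translates under
$\Lambda$ come within distance $1$ of the first disc. Those which lie in
$f^{-1}(b)$ are again contained in finitely many sheets. Move the first
disc off these sheets, one after the other, each move being small enough to
preserve the previous ones. The projections of the two discs to $M$ are
then disjoint.\qed

\medskip
By (E) and Lemmas~\ref{l8} and~\ref{l9}, every fiber of $\bar f$ is a
closed manifold of dimension $n-m\ge5$. By (CF), $\bar f$ is a locally
trivial bundle. A local trivialization, together with a chart of the fiber,
shows that $f$ is a topological submersion at $\bar x$.\qed

\end{document}
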